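# A Contraction Proof of Convergence for the Two-Timescale Proportional Polling Automaton

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the theorem of Yazidi, Hammer and Leslie that their two-timescale learning automaton converges almost surely to a near-optimal solution of the Non-linear Stochastic Proportional Polling (NSPP) problem. The contribution has three parts. First, we show that the polling update, when given exact reward probabilities, contracts the simplex in the $\ell^1$ norm. Second, we deduce existence and uniqueness of the limit, together with an explicit $O(\epsilon)$ bound on the effect of exploration. Third, we prove convergence under the original hypotheses by applying one scalar lemma twice. No differential equation or stochastic approximation theorem is used.**

Keywords: *Learning Automata, Two-timescale Learning, Proportional Polling, Contraction Mappings.*

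## I. Introduction

A Learning Automaton (LA) repeatedly draws an action at random, receives a noisy reward, and revises its action probabilities. Usually the aim is to single out one best action. In the NSPP problem, which goes back to Papadimitriou and Maritsas [2], the aim is to share the polls among all actions. Three features matter here:

- The automaton sees only the binary outcome of the action it polls.
- Polling an action more often lowers its chance of a reward.
- At the target, the polling probabilities are proportional to the reward probabilities they induce.

Yazidi, Hammer and Leslie [1] proposed an automaton that estimates rewards quickly and moves its polling probabilities slowly. Their main result [1, Theorem 1] says that it converges almost surely, and that the limit approaches the target as the exploration rate $\epsilon$ tends to zero.

Their proof is the only one we know. It establishes uniqueness of the equilibrium by contradiction and stability of a limiting ODE by a relative entropy Lyapunov function. It then passes from ODEs to the algorithm through two-timescale stochastic approximation [3], [4] and asymptotic pseudotrajectories [5]. A separate compactness argument handles $\epsilon\to0$.

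We replace this chain as follows.

1) We prove one inequality for a single step of the polling update (Lemma 1).
2) We read off from it the existence and uniqueness of the equilibrium, and its distance from the target (Proposition 1).
3) We show directly that the estimation error vanishes, after which the same inequality gives convergence (Theorem 1).

Section II discusses earlier work and states the two textbook facts we use. Section III contains the deterministic argument and Section IV the stochastic one. Section V covers an example left outside the hypotheses of [1], and Section VI concludes.

## II. Preliminaries

The ODE analysis of two-timescale algorithms is due to Borkar [3], and several general alternatives are now available. Vidyasagar [6] uses the Robbins–Siegmund theorem, assuming smooth Lyapunov functions for both subsystems. Chandak, Haque and Bambos [7] assume that both subsystems contract in some norm. They obtain mean square bounds for polynomial stepsizes through Moreau envelopes, and almost sure convergence through the ODE method. Singh, Borkar and Moulines [8] obtain rates for projected schemes, in part by cancelling the noise pathwise and coupling two contraction estimates. The last two works are the closest in outline to Section IV. Our contribution is to find a contraction in the polling problem, and to show that it makes the general theory unnecessary.

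The individual techniques are known. Crandall and Tartar [9] showed that maps preserving order and total mass are nonexpansive in $L^1$, and $\ell^1$ contraction is a standard tool for monotone and compartmental systems [10]. Lemma 1 is a calculation of that kind. Lemma 2 is a classical fact about sequences; see, for example, [11]. Absorbing the tail of a convergent noise series into the iterate is the perturbed-state device of stochastic approximation [12]. The algorithm, the theorem and the martingale decomposition of the reward update are from [1].

We use only the following two results without proof.

- **Banach's fixed point theorem.** A self-map of a nonempty complete metric space with Lipschitz constant less than $1$ has exactly one fixed point.
- **Convergence of $L^2$-bounded martingales** [13, Ch. 12]. If $(\xi_t)$ is a uniformly bounded martingale difference sequence and the constants $\alpha_t$ satisfy $\sum_t\alpha_t^2<\infty$, then $\sum_t\alpha_t\xi_t$ converges almost surely.

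## III. Problem formulation

Let $\Delta$ be the set of probability vectors on $n\ge2$ actions. Throughout, $\|w\|=\sum_i|w_i|$. As in [1], the reward functions $p_i:[0,1]\to[0,1]$ are strictly decreasing and Lipschitz, say with constant $L$. Write $p(x)=(p_1(x_1),\dots,p_n(x_n))$. The target $x^{opt}$ is the solution in $\Delta$ of the proportionality condition [1, Eq. (6)]

$$p(x)=\|p(x)\|\,x. \tag{1}$$

Every $x\in\Delta$ has a coordinate $x_i<1$, for which $p_i(x_i)>p_i(1)\ge0$. Since $\Delta$ is compact,

$$\mu:=\min_{x\in\Delta}\|p(x)\|>0 .$$

### A. Formulation of NSPP as a fixed point problem

For an exploration rate $\epsilon\in[0,1]$, put

$$x_i'=\frac{\epsilon}{n}+(1-\epsilon)x_i,\qquad q_i^\epsilon(x_i)=p_i(x_i'),\qquad q^\epsilon(x)=p(x').$$

Thus $q^0=p$, and each $q_i^\epsilon$ is non-increasing and $L$-Lipschitz. For $x\in\Delta$ we have $x'\in\Delta$ and $\|x'-x\|\le2\epsilon$, so

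$$\mu\le\|q^\epsilon(x)\|\le n,\qquad \|q^\epsilon(x)-p(x)\|\le 2L\epsilon. \tag{2}$$

Given reward estimates $w\in[0,1]^n$, the polling update of [1] with stepsize $\theta>0$ is

$$T_\theta(x,w)=x+\theta\big(w-\|w\|\,x\big).$$

If $x\in\Delta$ and $\theta\le1/n$, then $T_\theta(x,w)=(1-\theta\|w\|)x+\theta w$ has nonnegative entries summing to $1$, so it lies in $\Delta$. Also, $T_\theta(x,w)=x$ if and only if $w=\|w\|x$.

### B. Characterization of the solution

**Lemma 1.** *Let $q=q^\epsilon$ with $\epsilon\in[0,1]$, and let $0<\theta\le1/(n+L)$. For all $x,y\in\Delta$ and $w\in[0,1]^n$,*

$$\|T_\theta(x,w)-T_\theta(y,q(y))\|\le(1-\mu\theta)\|x-y\|+2\theta\|w-q(x)\|. \tag{3}$$

*Proof.* Since $\|x\|=1$, replacing $w$ by $q(x)$ moves $T_\theta(x,w)$ by at most $2\theta\|w-q(x)\|$. It therefore suffices to treat $w=q(x)$.

Let $d=x-y$ and $s=\|q(y)\|$. Each $q_i$ is non-increasing and $L$-Lipschitz, so $q_i(x_i)-q_i(y_i)=-c_id_i$ for some $c_i\in[0,L]$. Summing over $i$ gives $\|q(x)\|=s-\sum_jc_jd_j$. Hence the $i$th coordinate of $T_\theta(x,q(x))-T_\theta(y,q(y))$ is

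$$(1-\theta s-\theta c_i)\,d_i+\theta x_i\sum_jc_jd_j .$$

Here $1-\theta s-\theta c_i\ge1-\theta(n+L)\ge0$. Taking absolute values and using $\sum_ix_i=1$, we bound the norm by

$$\sum_i(1-\theta s-\theta c_i)|d_i|+\theta\sum_jc_j|d_j|=(1-\theta s)\|d\|\le(1-\mu\theta)\|d\|. \qquad\square$$

**Proposition 1.** *For each $\epsilon\in[0,1]$, the equation $q^\epsilon(x)=\|q^\epsilon(x)\|\,x$ has exactly one solution $x^*(\epsilon)\in\Delta$. In particular, $x^{opt}=x^*(0)$ is well defined. Moreover,*

$$\|x^*(\epsilon)-x^{opt}\|\le\frac{4L}{\mu}\,\epsilon,\qquad \|q^\epsilon(x^*(\epsilon))-p(x^{opt})\|\le\Big(2L+\frac{4L^2}{\mu}\Big)\epsilon. \tag{4}$$

*Proof.* Take $\theta=1/(n+L)$. The solutions are the fixed points of the self-map $x\mapsto T_\theta(x,q^\epsilon(x))$ of $\Delta$. This map is a contraction by (3), so there is exactly one.

Now apply (3) with $q=p$, $y=x^{opt}$, $x=x^*(\epsilon)$ and $w=q^\epsilon(x)$. Its left side equals $\|x-y\|$. Rearranging and using (2),

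$$\mu\|x-y\|\le2\|q^\epsilon(x)-p(x)\|\le4L\epsilon .$$

The second bound follows from $\|q^\epsilon(x)-p(y)\|\le2L\epsilon+L\|x-y\|$. $\square$

*Remark (the knapsack objective).* In [1], $x^{opt}$ is introduced as the stationary point on $\Delta$ of $f(x)=\sum_i\int_0^{x_i}u\,p_i(u)^{-1}\,du$. We do not need this description, but it follows from (1). Each $x_i^{opt}$ is positive, since otherwise (1) would give $p_i(0)=0$. The strictly increasing function $u/p_i(u)$ therefore equals $\lambda=1/\|p(x^{opt})\|$ at $u=x_i^{opt}$. For every other $x\in\Delta$,

$$f(x)-f(x^{opt})=\sum_i\int_{x_i^{opt}}^{x_i}\Big(\frac{u}{p_i(u)}-\lambda\Big)du>0 .$$

So $x^{opt}$ is the unique minimizer of $f$, and "maximize" in [1, Eq. (2)] should be read as "minimize".

## IV. The two-timescale LA and its convergence

### A. Details of the automaton

Fix $\epsilon\in(0,1]$, and start from any $x(0)\in\Delta$ and $\hat p(0)\in[0,1]^n$. Let $\mathcal H_t$ be the history before round $t$. Given $\mathcal H_t$, the automaton polls action $i(t)=i$ with probability $x_i'(t)$. Given also $i(t)=i$, it receives a Bernoulli reward $v(t)$ with mean $q_i^\epsilon(x_i(t))$. It then sets

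$$\hat p_i(t+1)=\hat p_i(t)+\alpha_t\,\mathbb I_{i(t)=i}\,\big(v(t)-\hat p_i(t)\big),\qquad 1\le i\le n, \tag{5}$$

$$x(t+1)=T_{\theta_t}\big(x(t),\hat p(t)\big). \tag{6}$$

The stepsizes are positive constants with $\alpha_t\le1$ and

$$\sum_t\alpha_t=\sum_t\theta_t=\infty,\qquad\sum_t(\alpha_t^2+\theta_t^2)<\infty,\qquad\theta_t=o(\alpha_t). \tag{7}$$

This is the scheme of [1, Eqs. (7)–(9)], with the same stepsize conditions.

### B. Remark: Range of the iterates

Update (5) is a convex combination, so $\hat p(t)\in[0,1]^n$. As in [1], the steps $\theta_t$ are taken small enough that $x(t)$ stays in $\Delta$. By Section III-A, $\theta_t\le1/n$ suffices. Consequently

$$\frac\epsilon n\le x_i'(t)\le1,\qquad|x_i(t+1)-x_i(t)|\le n\theta_t, \tag{8}$$

where the second bound holds because $\hat p_i(t)$ and $\|\hat p(t)\|x_i(t)$ both lie in $[0,n]$.

### C. Convergence proofs

**Lemma 2.** *Let $a_t>0$, $a_t\to0$ and $\sum_ta_t=\infty$. If $u_t\ge0$ and $u_{t+1}\le(1-a_t)u_t+o(a_t)$ as $t\to\infty$, then $u_t\to0$.*

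*Proof.* Fix $\delta>0$. From some time $t_0$ on, $a_t\le1$ and $u_{t+1}-\delta\le(1-a_t)(u_t-\delta)$. Since $\prod_{t\ge t_0}(1-a_t)=0$, iterating gives $\limsup_t u_t\le\delta$. $\square$

**Theorem 1** (Yazidi, Hammer and Leslie [1], here with explicit error bounds). *Almost surely,*

$$(\hat p(t),x(t))\longrightarrow\big(q^\epsilon(x^*(\epsilon)),\,x^*(\epsilon)\big).$$

*The limit satisfies (4), and so tends to $(p(x^{opt}),x^{opt})$ as $\epsilon\to0$.*

*Proof.* The last assertion is Proposition 1. Write $q=q^\epsilon$ and $x^*=x^*(\epsilon)$.

*Step 1: the estimation error vanishes.* Fix $i$ and put

$$e_t=\hat p_i(t)-q_i(x_i(t)),\qquad \xi_t=\mathbb I_{i(t)=i}\big(v(t)-\hat p_i(t)\big)+x_i'(t)\,e_t .$$

Given $\mathcal H_t$, the first term of $\xi_t$ has mean $-x_i'(t)e_t$. So $(\xi_t)$ is a martingale difference sequence, and $|\xi_t|\le2$. Almost surely, then, the tails $r_t=\sum_{k\ge t}\alpha_k\xi_k$ exist and tend to $0$. From now on we fix a sample path on which this holds for every $i$.

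By (5),

$$e_{t+1}=\big(1-\alpha_tx_i'(t)\big)e_t+\alpha_t\xi_t+b_t,$$

where $b_t=q_i(x_i(t))-q_i(x_i(t+1))$ satisfies $|b_t|\le nL\theta_t$ by (8). Since $\alpha_t\xi_t+r_{t+1}=r_t$, the sequence $z_t=e_t+r_t$ obeys

$$z_{t+1}=\big(1-\alpha_tx_i'(t)\big)z_t+\alpha_tx_i'(t)\,r_t+b_t .$$

Using (8) again,

$$|z_{t+1}|\le\Big(1-\frac{\epsilon}{n}\alpha_t\Big)|z_t|+\alpha_t|r_t|+nL\theta_t .$$

The last two terms are $o(\alpha_t)$. Lemma 2 gives $z_t\to0$, and hence $e_t\to0$. As $i$ was arbitrary, $\|\hat p(t)-q(x(t))\|\to0$.

*Step 2: the polling vector converges.* For large $t$ we have $\theta_t\le1/(n+L)$. Since $T_{\theta_t}(x^*,q(x^*))=x^*$, inequality (3) applied to (6) gives

$$\|x(t+1)-x^*\|\le(1-\mu\theta_t)\|x(t)-x^*\|+2\theta_t\|\hat p(t)-q(x(t))\| .$$

By Step 1 the last term is $o(\theta_t)$, so Lemma 2 gives $x(t)\to x^*$. Step 1 and the continuity of $q$ then give $\hat p(t)\to q(x^*)$. $\square$

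In the degenerate case $n=1$, the polling vector is constant and Step 1 alone proves convergence.

## V. An example from the experiments

Strict monotonicity entered the proofs of Proposition 1 and Theorem 1 only through $\mu>0$. Both results therefore hold for all non-increasing Lipschitz reward functions such that $p(x)\ne0$ on $\Delta$.

This covers the experimental model LINE4 of [1], in which $n=4$ and $p_i(u)=\max\{0.7-iu,\,0\}$. These functions are not strictly decreasing, and uniqueness of the equilibrium was checked numerically there. If $p(x)=0$, then $x_1+x_2\ge0.7+0.35>1$, which is impossible on $\Delta$. Hence the equilibrium is unique, and the automaton converges to it under (7). The simulations in [1] use constant stepsizes, which are outside the scope of Theorem 1 both there and here.

## VI. Conclusion

The convergence theorem of [1] follows from a one-step $\ell^1$ inequality, a scalar lemma, and the convergence of one martingale series per action. The inequality identifies the limit, bounds the effect of exploration, and controls the polling vector. The separation of timescales is used once, to make the movement of the reward probabilities negligible compared with $\alpha_t$.
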